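# Clipped Haar Pyramids and Isotonic Regression with Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model

$$X_i=f_i+z_i,\qquad i=1,\dots,n=2^m,$$

in which $f$ is decreasing and the only assumption on the noise is that every sum of $L$ consecutive terms has second moment at most $V(L)$. Here $V$ is any non-decreasing function with $V(L)/L^2$ non-increasing. We replace Haar thresholding by a clipping rule that does not use $V$, takes $O(n)$ operations and returns a decreasing fit.

For every $V$, the rule is minimax over this noise class up to a universal constant, provided that the bound on the range of $f$ is either supplied or is at least $\sqrt{V(1)}$. It is also locally minimax over the noise class at every decreasing signal. In particular it attains the rate $n^{-2/3}$ for all uncorrelated noise of bounded variance. The Grenander estimator can lose a factor $(\log n)^{4/3}$ in that case, and it loses a power of $n$ for a heavy-tailed moving average.

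**Key Words and Phrases:** Isotonic Regression; Haar Pyramid; Dependent Noise; Minimax Risk; Local Minimax Risk; Grenander Estimator.

## 1 Introduction

Suppose that we observe

$$X_i=f_i+z_i,\qquad i=1,\dots,n,\tag{1}$$

where $n=2^m\ge2$ and $f$ belongs to

$$\mathcal D(C)=\{f:\ f_1\ge\dots\ge f_n,\ f_1-f_n\le C\}.$$

An estimator is judged by $R(\hat f,f)=n^{-1}E\|\hat f-f\|^2$, where $\|\cdot\|$ is the Euclidean norm.

Gao (1995) noticed that the Haar coefficients of $f$ are non-negative, and proposed to replace each empirical coefficient $y_{j,k}$ by $(y_{j,k}-\lambda_j)_+$. The main theorem of that paper gives the rate $n^{-2/3}$ for the best thresholds, and the bound $(\log n/n)^{2/3}$ for the universal threshold. The fit need not be decreasing. The model there allows stationary Gaussian noise, but the proof is for independent noise, and the rate is different for general stationary noise.

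We find the rate under arbitrary dependence, in terms of the second moments of the block sums of the noise. It is attained by the following procedure. The optional input $A\in(0,\infty]$ is an upper bound for $C$, and the default is $A=\infty$.

[1] Run the Haar pyramid and keep the averages $x_{j,k}$ of the data over the *blocks*
$$B_{j,k}=\{k2^{m-j}+1,\dots,(k+1)2^{m-j}\},\qquad 0\le j\le m,\quad 0\le k<2^j.$$

[2] Put $\hat\mu_{0,0}=x_{0,0}$. At every level add the guard values $\hat\mu_{j,-1}=x_{0,0}+A$ and $\hat\mu_{j,2^j}=x_{0,0}-A$. For $j=0,\dots,m-1$ and $-1\le k<2^j$,
$$\text{clip }\ x_{j+1,2k+1}\ \text{ and }\ x_{j+1,2k+2}\ \text{ to }\ [\hat\mu_{j,k+1},\hat\mu_{j,k}].\tag{2}$$
Call the larger result $\hat\mu_{j+1,2k+1}$ and the smaller $\hat\mu_{j+1,2k+2}$. At either end only one of the two averages exists. It is clipped and keeps its index.

[3] Return $\hat f_A=(\hat\mu_{m,0},\dots,\hat\mu_{m,n-1})$.

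Step [2] is similar in spirit to the slope limiters used for conservation laws (van Leer, 1979).

Section 2 gives matching upper and lower bounds, first over $\mathcal D(C)$ and then near each signal, and goes on to treat a prescribed stationary covariance. Section 3 compares them with the theory of least squares, in particular Zhang (2002), Chatterjee, Guntuboyina and Sen (2015) and Shang (2026). The longer proofs are in the Appendix.

## 2 Theoretical Results

Call $V:\{1,\dots,n\}\to(0,\infty)$ a *profile* if $V(L)$ is non-decreasing and $V(L)/L^2$ is non-increasing. Write $\sigma^2=V(1)$. Let $\mathcal Z(V)$ be the class of random vectors $z$ such that

$$E\Big(\sum_{i\in I}z_i\Big)^2\le V(|I|)\qquad\text{for every interval } I\subset\{1,\dots,n\},\tag{3}$$

and put $R_V(\hat f,f)=\sup_{z\in\mathcal Z(V)}R(\hat f,f)$. The noise need not be stationary or centered. All noises in our lower bounds are centered, so the results are unchanged if centering is imposed.

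Every non-zero square-integrable noise has a natural profile. Let $v^*(L)$ be the largest left side of (3) over $|I|\le L$. Minkowski's inequality gives $v^*(L)\le4L^2v^*(l)/l^2$ for $l\le L$. Hence

$$V(L)=4L^2\min_{l\le L}v^*(l)/l^2\quad\text{is a profile, and}\quad v^*\le V\le4v^*.\tag{4}$$

The letters $c$ and $K$ denote positive constants, which are universal unless we say otherwise.

Our first lemma completes Gao's positivity condition to one that forces monotonicity. Let $\mu_{j,k}$ be the average of $f$ over $B_{j,k}$, with guard values $\mu_{j,-1}=\mu_{0,0}+A$ and $\mu_{j,2^j}=\mu_{0,0}-A$.

**Lemma 1** *If $f\in\mathcal D(A)$, then for $0\le j<m$ and $-1\le k<2^j$,*

$$\mu_{j,k}\ge\mu_{j+1,2k+1}\ge\mu_{j+1,2k+2}\ge\mu_{j,k+1}.\tag{5}$$

*The $\hat\mu_{j,k}$ satisfy (5) for all data. Consequently $\hat f_A$ is decreasing, and $\hat f_A=X$ whenever $X\in\mathcal D(A)$.*

Proof: The averages of $f$ at each level decrease in $k$ and lie between the guard values. Each is the mean of its two children, and (5) follows. For $\hat\mu$, the inequalities follow from step [2] by induction on $j$, since chaining them over $k$ shows that level $j+1$ is decreasing. If $X\in\mathcal D(A)$, its averages already satisfy (5), so step [2] changes nothing. ∎

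The rate is governed by

$$\rho(C,V)=\min_{1\le L\le n}\Big\{\frac{V(L)}{L^2}+\frac{C^2(L-1)^2}{n^2}\Big\}.$$

**Lemma 2 (Minimax Lower Bound)** *For every $n$, $C>0$ and profile $V$, there is a centered stationary Gaussian noise in $\mathcal Z(V)$ under which*

$$\inf_{\tilde f}\sup_{f\in\mathcal D(C)}R(\tilde f,f)\ge c\,\rho(C,V).$$

**Theorem 1** *For every $n=2^m$, $C>0$, profile $V$ and $A\in[C,\infty]$,*

$$\sup_{f\in\mathcal D(C)}R_V(\hat f_A,f)\le K\rho\big(C+\min(A,\sigma),V\big).$$

*Therefore, with universal constants,*

$$\inf_{\tilde f}\sup_{f\in\mathcal D(C)}R_V(\tilde f,f)\asymp\rho(C,V).$$

*This order is attained by $\hat f_C$, and by $\hat f_\infty$ up to the factor $\max(1,\sigma^2/C^2)$.*

Remark: Fix $C$ and $\sigma$, and take $V(L)=\sigma^2L^{2H}$ with $0\le H<1$. Then $\rho\asymp n^{-(2-2H)/(2-H)}$, and the single estimator $\hat f_\infty$ attains all of these rates. The case $H=1/2$ includes all centered uncorrelated noise with variances at most $\sigma^2$. So Gao's rate $n^{-2/3}$ is attainable without thresholds, normality or independence.

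The estimator is also optimal signal by signal. For decreasing $f$, define the ideal local-window risk

$$\Psi(f,V)=\frac1n\sum_{i=1}^n\ \min_{1\le L\le\min(i,\,n+1-i)}\Big\{\frac{V(L)}{L^2}+(f_{i-L+1}-f_{i+L-1})^2\Big\}.\tag{6}$$

Let $\mathcal U(f)$ be the set of decreasing $g$ such that $|\sum_{i\in I}(g_i-f_i)|\le\sqrt{V(|I|)}$ for every interval $I$. These are the signals within the noise level of $f$ at all scales.

**Theorem 2** *For every $n=2^m$, profile $V$ and decreasing $f$:*

*(a) $\sup_{g\in\mathcal U(f)}R_V(\hat f_\infty,g)\le K\Psi(f,V)$.*

*(b) Every estimator $\tilde f$ satisfies $\sup_{g\in\mathcal U(f)}R_V(\tilde f,g)\ge c\Psi(f,V)$.*

*(c) If $\tilde f$ leaves decreasing data unchanged, then $R_V(\tilde f,f)\ge c\Psi(f,V)$.*

*In particular, $R_V(\hat f_\infty,f)\asymp\Psi(f,V)$.*

For example, let $V(L)=\sigma^2L$ and let $f$ have $k$ constant pieces. Taking in (6) the widest window that stays inside a piece gives $\Psi\le2\sigma^2(k/n)\log(en/k)$.

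So far the least favourable covariance may depend on $n$. Now fix the covariance of a centered stationary sequence of positive variance. Let $F$ be its spectral measure on $[-\pi,\pi]$, let $v(L)=\operatorname{Var}(z_1+\dots+z_L)$, and put $\rho_n=\rho(C,v)$. We use the growth condition

$$v(l)\le\Gamma\,(l/L)^\eta\,v(L)\quad\text{for all }1\le l\le L,\quad\text{for some }\Gamma\ge1,\ \eta>0.\tag{7}$$

It holds if $v(L)\asymp L^{2H}$ with $H>0$. It also holds, with $\Gamma=2$ and $\eta=1$, if all correlations are non-negative, because $v$ is then superadditive.

**Theorem 3** *Fix $C>0$ and the covariance. Constants may depend on both, but not on $n$.*

*(a) Under (7), $\sup_{f\in\mathcal D(C)}R(\hat f_\infty,f)\le K\rho_n$ for every centered noise with this covariance. For each $n$, some strictly stationary noise with this covariance and centered Gaussian marginals has minimax risk at least $c\rho_n$ over $\mathcal D(C)$.*

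*(b) Under (7), the Gaussian noise with this covariance has minimax risk at least $c\rho_n/\log n$. The logarithm can be dropped for large $n$ if, for all large $L$, $F$ dominates the density $c\,v(L)/L$ on $\{1/(2L)\le|x|\le1/L\}$.*

*(c) Whether or not (7) holds, some estimator has risk $O(n^{-2/3})$, uniformly over $\mathcal D(C)$ and over all centered noises with this covariance, if and only if $v(L)=O(L)$.*

The extra condition in (b) holds when the spectral density is of order $|x|^{1-2H}$ near zero, with $0<H<1$. For Gaussian power-law dependence, the corresponding rates over smoothness classes are due to Hall and Hart (1990), Wang (1996) and Johnstone and Silverman (1997). For a single Gaussian law with an irregular spectrum, (b) leaves a gap of $\log n$, which we do not close.

## 3 Comparisons with Least Squares and Thresholding

The Grenander estimator $\hat f_G$ is the Euclidean projection of $X$ onto the decreasing vectors. Its cumulative sums form the least concave majorant of the cumulative sums of $X$ (Barlow *et al.*, 1972, §1.2). For centered i.i.d. noise of variance $\sigma^2$, Zhang (2002) proved

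$$\sup_{f\in\mathcal D(C)}R(\hat f_G,f)\le K\Big\{\Big(\frac{\sigma^2C}{n}\Big)^{2/3}+\frac{\sigma^2\log(en)}n\Big\}.$$

Zhang's general bounds allow dependence, and they are the closest precedent for Theorem 1. They involve maxima of running averages of the noise, whereas (3) concerns one interval at a time.

Bounds of order $(k/n)\log(en/k)$ for signals with $k$ pieces are due to Chatterjee, Guntuboyina and Sen (2015) and Bellec (2018). The former also prove local minimax bounds for particular families of signals. Shang (2026) finds the order of the risk of $\hat f_G$ at every signal under i.i.d. Gaussian noise, using local window lengths like those in (6). Soloff, Guntuboyina and Pitman (2019) treat exchangeable noise, Baraud (2026) treats independent heteroscedastic noise, and Anevski and Hössjer (2006) obtain pointwise limits under dependence.

Theorem 1 holds neither for least squares nor for thresholding.

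**Theorem 4** *Fix $C,\sigma>0$ and $\alpha>2$, on which the constants may depend. Let $n$ be large, and put $f^*_i=-Ci/n$.*

*(a) For some centered, strictly stationary, uncorrelated noise of variance $\sigma^2$, depending on $n$,*
$$R(\hat f_G,f^*)\ge c\,n^{-2/3}(\log n)^{4/3}.$$

*(b) Let $z_i=e_i-e_{i-1}$, where the $e_i$ are i.i.d. Student variables with $\alpha$ degrees of freedom. Then*
$$R(\hat f_G,f^*)\ge c\,n^{-(2\alpha-2)/(2\alpha-1)},\qquad\text{while}\qquad\sup_{f\in\mathcal D(C)}R(\hat f_\infty,f)\le K/n.$$

*(c) For any non-random thresholds $\lambda_j\in[0,\infty]$, the worst risk of Gao's estimator over $\mathcal D(C)$ and over centered uncorrelated noise of variance $\sigma^2$ is at least $cn^{-1/2}$.*

The three estimators therefore compare as follows.

- Under uncorrelated noise, the worst risk is of order $n^{-2/3}$ for clipping. It is at least of order $n^{-2/3}(\log n)^{4/3}$ for least squares and $n^{-1/2}$ for non-random thresholds.
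- For the fixed moving average in (b) with $\alpha=3$, clipping has risk $O(n^{-1})$, while least squares has risk at least $cn^{-4/5}$ at $f^*$.
- By Theorem 2(c), $R_V(\hat f_\infty,f)\le K R_V(\hat f_G,f)$ for every decreasing $f$ and every profile.

The optimality in Theorem 2 refers to the whole class $\mathcal Z(V)$. If the noise is known to be i.i.d. Gaussian, step signals can be estimated at the faster iterated-logarithm rate of Gao, Han and Zhang (2020).

## 4 Appendix

### Risk of the clipped pyramid

Let $f\in\mathcal D(A)$. Define a measure $\nu$ on $\{1,\dots,n\}$ by

$$\nu_1=A+f_1-f_2,\qquad \nu_i=f_i-f_{i+1}\quad(1<i<n),\qquad\nu_n=A.$$

For a block $B$, let $B^+$ be the union of $B$ and the adjacent blocks of the same length. A block is *near* $i$ if it is at most two places from the block of its own length that contains $i$. Let $M_L(i)$ be the largest absolute average of $z$ over the blocks near $i$ of length at least $L$.

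**Lemma 3** *For all data, every block $B$ and every $i\in B$,*

$$|\hat f_{A,i}-f_i|\le M_{|B|}(i)+\nu(B^+).$$

*Moreover, $|\hat f_{A,i}-f_i|\le M_1(i)$.*

Proof: Put $d_{j,k}=|\hat\mu_{j,k}-\mu_{j,k}|$ and $\xi_{j,k}=|x_{j,k}-\mu_{j,k}|$. At a guard, $d=\xi_{0,0}$ if $A<\infty$. Infinite guards impose no constraint, and there we set $d=0$.

The map in step [2] is composed of maxima and minima, so it is 1-Lipschitz in the supremum norm. By (5), it returns the true averages when it is given the true averages. Hence, omitting terms that do not exist,

$$\max(d_{j+1,2k+1},d_{j+1,2k+2})\le\max(d_{j,k},d_{j,k+1},\xi_{j+1,2k+1},\xi_{j+1,2k+2}).$$

Let $D_{j,k}=\max_{|l-k|\le1}d_{j,l}$. Applying the last display at $k-1$ and $k$ gives, for $k'\in\{2k,2k+1\}$,

$$D_{j+1,k'}\le\max\Big(D_{j,k},\ \max_{|l-k'|\le2}\xi_{j+1,l}\Big).$$

Since $D_{0,0}=\xi_{0,0}$, induction gives $D_{j,k}\le M_{|B_{j,k}|}(i)$ for $i\in B_{j,k}$. The case $j=m$ is the second claim.

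By (5), the intervals $[\hat\mu_{j,k+1},\hat\mu_{j,k-1}]$ are nested as we pass from a block to either child. So for $i\in B_{j,k}$ this interval contains $\hat f_{A,i}$. In the same way $f_i\in[\mu_{j,k+1},\mu_{j,k-1}]$. The first claim follows because $\mu_{j,k-1}-\mu_{j,k+1}\le\nu(B_{j,k}^+)$. ∎

Write $s(L)=\sqrt{V(L)}$ and $\tau(L)=s(L)/L$. Put $L_0=n$, and let $L_{r+1}$ be the largest power of two with $\tau(L_{r+1})\ge2\tau(L_r)$. Stop at the first index $r=p$ for which there is none, and set $L_{p+1}=1$. Let $a_r=\tau(L_r)$. Since $\tau(L/2)\le2\tau(L)$,

$$a_{r+1}\ge2a_r\quad(r<p),\qquad a_{r+1}\le4a_r\quad(r\le p).\tag{8}$$

For $r\le p$, a block $B$ of length $L_r$ has *stage* $r$ and *weight* $L_ra_r^2$. It is *steep* if $\nu(B)\ge a_r$. Let $N_r$ be the number of steep blocks of stage $r$, and put

$$T=\frac1n\sum_{r=0}^pN_rL_ra_r^2.$$

**Lemma 4** *$R_V(\hat f_A,f)\le K(a_0^2+T)$. If $A=\infty$, then $a_0^2\le T$ and $T\asymp\Psi(f,V)$.*

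Proof: Let $W_r(i)$ be the largest absolute average of $z$ over the blocks near $i$ with length in $[L_{r+1},L_r)$, or zero if there are none.

Fix a block $Q$ of stage $r$. Let $h$ be $z$ averaged over blocks of length $L_{r+1}$ and set to zero outside $Q^+$. By (3) and (8), $E\|h\|^2\le48L_ra_r^2$. For $i\in Q$, each block entering $W_r(i)$ lies in $Q^+$, and it lies together with $i$ in an interval three times its length. Thus $W_r(i)\le3h^*(i)$, where $h^*(i)$ is the largest average of $|h|$ over intervals containing $i$. The maximal inequality of Hardy and Littlewood (1930) states that $\|h^*\|^2\le K\|h\|^2$. Applying it to each realization gives

$$E\sum_{i\in Q}W_r(i)^2\le KL_ra_r^2.\tag{9}$$

Let $G_r$ be the union of the sets $B^+$ over steep blocks $B$ of stage $r$. It consists of at most $3N_r$ blocks of that stage. Let $r(i)$ be the first $r$ with $i\notin G_r$, or $p+1$ if there is none.

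If $r(i)\le p$, the block $B$ of stage $r(i)$ containing $i$ has $\nu(B^+)<3a_{r(i)}$, and we use the first bound of Lemma 3. Otherwise we use the second. With $\bar z$ the mean of $z$, both cases give, by (8),

$$(\hat f_{A,i}-f_i)^2\le K\Big\{\bar z^2+a_0^2+\sum_{r:\,i\in G_r}\big(W_r(i)^2+a_r^2\big)\Big\}.$$

Summing over $i$, and using (9) and $E\bar z^2\le a_0^2$, proves the risk bound.

Now let $A=\infty$. The first and last blocks of every stage are steep, so $T\ge a_0^2$ and $r(i)\ge1$. Let $o_i$ be the $i$th minimum in (6).

Suppose that $i$ lies in a steep block $B$ of stage $r$. If $L\le L_r$, then $\tau(L)\ge a_r$. If some $L>L_r$ is allowed in (6), then $B$ is neither first nor last, and $f_{i-L+1}-f_{i+L-1}\ge\nu(B)\ge a_r$. Hence $o_i\ge a_r^2$, and (8) gives $nT\le\frac43\sum_io_i$.

Conversely, $L=L_{r(i)}$ is allowed in (6) and gives $o_i\le10a_{r(i)}^2\le160a_{r(i)-1}^2$. Since $i\in G_{r(i)-1}$, we obtain $\sum_io_i\le480\,nT$. ∎

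We also need a counting bound, of the kind used for wavelet coefficients of functions of bounded variation by Cohen *et al.* (2003). Call a steep block *minimal* if it contains no other steep block. Minimal blocks are disjoint. Attach to each steep block $B$ a minimal block $B^*\subset B$, and write $a(B)=a_r$ if $B$ has stage $r$. The blocks attached to a given minimal block $Q$ have distinct stages, none later than that of $Q$. By (8),

$$\sum_{B:\,B^*=Q}a(B)\le2a(Q)\le2\nu(Q).\tag{10}$$

**Proof of Theorem 1:** Put $C'=C+\min(A,\sigma)$. Since every $a_r\le\sigma$, replacing $A$ by $\min(A,\sigma)$ in $\nu$ does not change which blocks are steep. The total mass is then at most $2C'$, so (10) gives $\sum_rN_ra_r\le4C'$.

Fix $L$. The stages with $L_r\ge L$ contribute at most $\frac43\tau(L)^2$ to $T$, because $N_rL_r\le n$. Stages with $L_r<L$ occur only if $L\ge2$, and they have $L_ra_r\le s(L)$. They contribute at most

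$$\frac{4C's(L)}n\le8\,\tau(L)\,\frac{C'(L-1)}n\le4\Big\{\tau(L)^2+\frac{C'^2(L-1)^2}{n^2}\Big\}.$$

Also $a_0\le\tau(L)$. Minimizing over $L$ and applying Lemma 4 proves the upper bound. The other assertions follow from Lemma 2, proved below, and from $\rho(bC,V)\le b^2\rho(C,V)$ for $b\ge1$. ∎

### Lower bounds

We use a symmetrized form of the two-point argument. Let $u,u',w$ be independent random vectors, with $u'$ distributed as $u$, and let $f^0$ be fixed. The vector $X=f^0+u'+u+w$ is unchanged when $u$ and $u'$ are exchanged. So for every estimator $\tilde f$ and every measurable set $S$,

$$E\big[1_S(u')\,\|\tilde f(X)-f^0-u'\|^2\big]\ge\tfrac14E\big[1_S(u)1_S(u')\,\|u-u'\|^2\big].\tag{11}$$

**Lemma 5** *Let $z=u+w$, where $u$ and $w$ are independent, $u$ is symmetric, and each $u_i$ is $N(0,a^2)$. If $\max_i|u_{i+1}-u_i|\le C/(2n)$ with probability at least $11/12$, then the minimax risk over $\mathcal D(C)$ is at least $a^2/5$.*

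Proof: Let $S$ be the set where the increment bound holds, and let $f^0_i=-Ci/(2n)$. Then $f^0+S\subset\mathcal D(C)$, so the left side of (11) is at most $n$ times the maximum risk. By symmetry, the right side equals $\frac12P(u\in S)\,E[1_S(u)\|u\|^2]$. The Cauchy–Schwarz inequality gives $E[u_i^21_{S^c}(u)]\le(3a^4/12)^{1/2}=a^2/2$. So the right side is at least $11na^2/48$. ∎

We apply this to

$$u_i=a(\zeta_1\cos\Omega i+\zeta_2\sin\Omega i),\tag{12}$$

where $\zeta_1,\zeta_2,\Omega$ are independent, the $\zeta$'s are standard normal, and $|\Omega|\le\omega$. The increments are at most $a\omega(\zeta_1^2+\zeta_2^2)^{1/2}$ in size, and $P(\zeta_1^2+\zeta_2^2>9)<1/12$. So Lemma 5 applies whenever $a\omega\le C/(6n)$.

**Proof of Lemma 2:** Write $\rho=\rho(C,V)$. Let $L$ be the largest integer in $[1,n]$ with $C^2(L-1)^2/n^2\le\rho/2$. Then

$$V(L)/L^2\ge\rho/2,\qquad\text{and either }L=n\text{ or }C^2L^2/n^2>\rho/2.\tag{13}$$

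Take $z=u$ from (12) with $a=\sqrt{\rho/2}/(6\pi)$. Use the fixed frequency $\Omega=\pi/L$ if $L<n$, and $\Omega=0$ if $L=n$. This noise is stationary and Gaussian. A sum of $l\le n$ consecutive terms has variance at most $a^2\min(l,L)^2$. This is at most $V(l)$, because $a\le\tau(L)$ and $V$ is a profile. By (13), $a\Omega\le C/(6n)$, so Lemma 5 gives the result. ∎

**Proof of Theorem 2:** For (a), let $g\in\mathcal U(f)$ and $z\in\mathcal Z(V)$. Then $g+z=f+z'$ with $z'\in\mathcal Z(4V)$. Lemma 4 and $\Psi(f,4V)\le4\Psi(f,V)$ give $E\|\hat f_\infty-f\|^2\le Kn\Psi(f,V)$. When $z=0$ we have $\hat f_\infty=g$, so $\|g-f\|^2$ obeys the same bound. The triangle inequality proves (a).

For (b) and (c), take $A=\infty$. We shall construct a random vector $u$ with

$$f+u\in\mathcal U(f)\ \text{ always},\qquad E\|u-Eu\|^2\ge cnT.\tag{14}$$

Given such a vector, (b) follows from (11) and Lemma 4, with signal $f+u'$ and noise $u-Eu\in\mathcal Z(V)$. For (c), take $z=\pm u$ with an independent fair sign. When the sign is positive, the data are decreasing and the error is $u$. So the risk at $f$ is at least $E\|u\|^2/(2n)$.

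*Perturbations.* Call a block *interior* if it contains neither $1$ nor $n$. The first blocks of the stages have the same total weight as the last blocks. So either the first blocks or the interior steep blocks have total weight at least $nT/3$. Call that family $\mathcal F$.

If $\mathcal F$ consists of the first blocks, put $u_B=a(B)1_B$. Otherwise, let $H_x$ be the indicator of $\{1,\dots,x\}$, and for $B\in\mathcal F$ of stage $r$ put

$$u_B=\sum_x\kappa_B(x)\Big\{\frac{H_{x-L_r}+H_{x+L_r}}2-H_x\Big\},\qquad\kappa_B=\frac{a_r}{2\nu(B^*)}\,\nu|_{B^*}.$$

This moves part of each jump in $B^*$ a distance $L_r$ in both directions. By (10), $\sum_B\kappa_B(x)\le f_x-f_{x+1}$. In both cases, therefore, $f+\sum_B\beta_Bu_B$ is decreasing for all choices of $\beta_B\in[0,1]$.

In both cases we also have

$$\max_i|u_B(i)|\le a_r,\qquad\sum_i|u_B(i)|\le s(L_r),\qquad\|u_B\|^2\ge L_ra_r^2/36.\tag{15}$$

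Only the last inequality for interior blocks needs an argument. There $u_B$ is supported in $B^+$ and sums to zero. If $i_0$ is the center of $B^+$, then $\sum_i(i-i_0)u_B(i)=a_rL_r^2/4$ and $\sum_{i\in B^+}(i-i_0)^2\le9L_r^3/4$. The Cauchy–Schwarz inequality gives the claim.

Finally, in both cases the sum of $u_B$ over an interval vanishes unless an endpoint of the interval lies in $B^+$.

*Selection.* Divide $\mathcal F$ into classes according to the value of $\lfloor\log_2s(|B|)\rfloor$. Within each class, go through the blocks from shortest to longest. Keep $B$ if $B^+$ is disjoint from $Q^+$ for every block $Q$ already kept in that class.

Each $B\in\mathcal F$, of stage $r$ say, can be charged to a kept block $Q$ of the same class and of stage $r'\ge r$, with $B^+\cap Q^+\ne\emptyset$. At most five blocks of each stage are charged to a given $Q$. The weight $s(L_r)a_r$ of $B$ is at most $2\cdot2^{r-r'}$ times that of $Q$. So the kept blocks have total weight at least $nT/60$.

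*Block sums.* Fix an interval $I$ of length $l$ and an endpoint $x$ of it. The kept blocks with $x\in B^+$ belong to distinct classes, and hence to distinct stages. We bound their contributions to $\sum_B|\sum_{i\in I}u_B(i)|$ by (15).

Those with $L_r\ge l$ contribute at most $la_r$ each, where $a_r\le\tau(l)$. By (8) their total is at most $2s(l)$. Those with $L_r<l$ contribute at most $s(L_r)\le s(l)$ each. Since their classes differ, their total is at most $3s(l)$. The two endpoints together give at most $10s(l)$.

Now put $u=\frac1{10}\sum_{B\text{ kept}}\beta_Bu_B$, with independent Bernoulli$(1/2)$ variables $\beta_B$. Then $f+u\in\mathcal U(f)$ and

$$E\|u-Eu\|^2=\frac1{400}\sum_{B\text{ kept}}\|u_B\|^2\ge cnT,$$

which is (14). ∎

**Proof of Theorem 3:** Under (7), $v\le v^*\le\Gamma v$. So the upper bound in (a) follows from (4) and Theorem 1.

Write $F_\omega=F([-\omega,\omega])$. If $0<a^2\le F_\omega$, split $F$ into the measure $(a^2/F_\omega)F|_{[-\omega,\omega]}$ and a non-negative remainder. Let $w$ be stationary and Gaussian, with the remainder as its spectral measure. Realize the first part by (12), with $\Omega$ drawn from $F|_{[-\omega,\omega]}/F_\omega$. Then $u+w$ is strictly stationary, has Gaussian marginals, and has the prescribed covariance. For the largest admissible $a$, Lemma 5 shows that its minimax risk is at least

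$$\tfrac15\min\{F_\omega,\ C^2/(6n\omega)^2\}.\tag{16}$$

Alternatively, realize the first part by a stationary Gaussian sequence $u$. Its increments have standard deviation at most $a\omega$. With probability at least $11/12$ they are all at most $a\omega\sqrt{2\log(24n)}$ in size. So the Gaussian minimax risk is at least

$$c\min\{F_\omega,\ C^2/(n^2\omega^2\log n)\}.\tag{17}$$

Choose $L$ as in (13), with $v$ in place of $V$. Since $\rho_n\le v(1)$, in either case of (13) we have

$$v(L)/L^2\ge\rho_n/2,\qquad C^2L^2/n^2\ge c\rho_n.\tag{18}$$

Put $\theta=(8\Gamma)^{-1/\eta}$ and $\omega=4\pi/(\theta L)$. We claim that $F_\omega\ge v(L)/(2L^2)$. Recall that

$$v(k)=\int\frac{\sin^2(kx/2)}{\sin^2(x/2)}\,dF(x),$$

where the integrand is at most $k^2$. If $\theta L<1$, then $\omega>\pi$ and the claim is immediate. Otherwise put $l=\lfloor\theta L\rfloor$, so that $\omega\ge2\pi/l$. For $\omega<|x|\le\pi$ we have $|\sum_{k=1}^l\cos kx|\le\pi/|x|\le l/2$, and hence $l^{-1}\sum_{k=1}^l\sin^2(kx/2)\ge1/4$. By (7),

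$$\int_{|x|>\omega}\frac{dF(x)}{\sin^2(x/2)}\le\frac4l\sum_{k=1}^lv(k)\le\frac{v(L)}2.$$

Thus $v(L)\le L^2F_\omega+v(L)/2$, which proves the claim. Now (16)–(18) give the lower bound in (a) and the first assertion of (b).

For the second assertion of (b), note that $v(L)\ge v(1)/\Gamma$ implies $\rho_n\ge c/n$. So $L\to\infty$ by (18). Fix a real Schwartz function $\psi$ with $\int\psi^2=1$ whose Fourier transform $\hat\psi$ is supported in $\{1/2\le|x|\le1\}$. Poisson summation gives

$$\sum_{k\in\mathbb Z}\psi(t-k)\psi(t'-k)=\int\psi(t-y)\psi(t'-y)\,dy.$$

For i.i.d. standard normal $\zeta_k$, the sequence $u_i=a\sum_k\zeta_k\psi(i/L-k)$ is therefore stationary, with spectral density $a^2L|\hat\psi(Lx)|^2/(2\pi)$.

Take $a^2=c_1\rho_n$ with $c_1$ small. By (18) and the assumption on $F$, the Gaussian noise can be written as $u+w$ with $w$ independent of the $\zeta_k$. By (18) and the boundedness of $\sum_k|\psi'(t-k)|$, all the signals

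$$f_i=-\frac{Ci}{2n}+a\sum_k\varepsilon_k\psi(i/L-k),\qquad\varepsilon_k=\pm1,$$

belong to $\mathcal D(C)$.

Give the signs independent uniform priors, and reveal $w$ and all the sums $\varepsilon_k+\zeta_k$. These determine the data, and the signs remain conditionally independent. Since $\sum_k\psi(t-k)^2=1$, the expected posterior variance of each $f_i$ is $a^2E\operatorname{Var}(\varepsilon_0\mid\varepsilon_0+\zeta_0)\ge c\rho_n$. This proves (b).

In (c), sufficiency is Theorem 1 with $V(L)=KL$. For necessity, use (16), which did not rely on (7), with $\omega=\delta n^{-2/3}$. If $\delta$ is small enough, a risk of order $n^{-2/3}$ forces $F_\omega\le K\omega$ along this geometric sequence. By monotonicity the same holds for all $\omega>0$, with a larger $K$. Summing over dyadic frequency bands gives $v(L)\le\int\min(L^2,\pi^2/x^2)\,dF(x)=O(L)$. ∎

### Least squares and thresholding

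Put $\gamma=C/n$.

**Lemma 6** *Let $f=f^*$ and $z_i=P(i)-P(i-1)$. Suppose that for some $k_0,k_1\in\{0,\dots,n\}$, some real $y$ and some $h>0$,*

$$P(k)\le y+\gamma(k-k_0)^2/2\quad(0\le k\le n),\qquad P(k_1)\ge y+h.$$

*Then the squared errors of $\hat f_G$ over $\min(k_0,k_1)<i\le\max(k_0,k_1)$ add up to at least $h^2/|k_1-k_0|$.*

Proof: Let $\Phi(k)=\sum_{i\le k}f^*_i$ and $D(k)=P(0)+\sum_{i\le k}(\hat f_{G,i}-f^*_i)$. Then $\Phi+D$ is the least concave majorant of $\Phi+P$. The function $\Phi(k)+y+\gamma(k-k_0)^2/2$ is an affine majorant, so $D(k_0)\le y$. Also $D(k_1)\ge P(k_1)\ge y+h$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 4:** (a) We use harmonic pulses, in the spirit of the divergent orthogonal series of Menchoff (1923). For an integer $q\ge1$, put

$$b=\frac{\sigma\sqrt q}9,\qquad G(k)=b\sum_{|k|<r\le q}\frac1r,\qquad h=G(0).$$

Choose the least $q$ with $\gamma q^2\ge2h$, so that $q\asymp(n\log n)^{2/3}$. Define

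$$P(k)=\sum_{l\in\mathbb Z}\varepsilon_lG(k-U-4ql),$$

where the $\varepsilon_l$ are independent fair signs and $U$ is independent of them and uniform on $\{0,\dots,4q-1\}$. The increments of $P$ are centered and strictly stationary, with spectral density

$$\varphi(x)=\frac1{8\pi q}\Big(2b\sum_{r=1}^q\frac{\sin((r-\frac12)x)}r\Big)^2.$$

For $0<x\le\pi$, the terms with $r\le1/x$ contribute at most $1$ to the absolute value of the sum. By Abel summation, the others contribute at most $x/\sin(x/2)\le\pi$. Hence $\varphi\le\sigma^2/(8\pi)$.

Toss a fair coin. On heads, let $z$ be the increments of $P$. On tails, let $z$ be stationary and Gaussian with spectral density $\sigma^2/\pi-\varphi$. The resulting noise is strictly stationary and uncorrelated, with variance $\sigma^2$.

On heads, let $k_1$ be the center of a positive pulse and let $k_0=k_1+2q$. We have $P\le h$ everywhere, and $P(k)=0$ for $|k-k_0|\le q$. So Lemma 6 applies with $y=0$ whenever $[k_1,k_0]\subset[0,n]$. For large $n$, at least $n/(8q)$ pulse centers satisfy this inclusion. Their intervals are disjoint, and each pulse is positive with probability $1/2$. Therefore

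$$R(\hat f_G,f^*)\ge c\,h^2/q^2\ge c\,n^{-2/3}(\log n)^{4/3}.$$

(b) This noise satisfies (3) with the constant profile $V=2Ee_0^2$, so Theorem 1 gives the upper bound.

For the lower bound, put $h=q^{1/\alpha}$ and choose the least $q$ with $\gamma q^2\ge4h$. Then $q\asymp n^{\alpha/(2\alpha-1)}$. Fix $k_0\in\{0,\dots,n-2q\}$, and let $S$ be the event that

$$e_k\le h+\gamma(k-k_0)^2/2\qquad\text{for all }0\le k\le n.$$

Each of these independent conditions fails with probability at most $1/2$. The failure probabilities add up to at most

$$Kh^{-\alpha}\sum_{d\in\mathbb Z}(1+2d^2/q^2)^{-\alpha}\le K'.$$

So $S$ has probability at least $c$.

Given $S$, the $e_k$ remain independent. For $k_0+q<k\le k_0+2q$, the cap on $e_k$ is at least $3h$. So $e_k$ falls in $[2h,3h]$ with conditional probability at least $ch^{-\alpha}=c/q$. With probability at least $c$, therefore, $S$ holds and some such $e_k$ is at least $2h$. Lemma 6 with $y=h$ then gives a squared error of at least $h^2/(2q)$ on $(k_0,k_0+2q]$. Adding over $k_0=0,2q,4q,\dots$ yields

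$$R(\hat f_G,f^*)\ge c\,h^2/q^2\ge c\,n^{-(2\alpha-2)/(2\alpha-1)}.$$

(c) Choose $j$ with $\sqrt n\le2^j<2\sqrt n$. If $\lambda_j=\infty$, let $f$ have a single jump of size $C$ at the midpoint of a block of level $j$. The discarded coefficient contributes $C^22^{-j}/4$ to the risk.

If $\lambda_j<\infty$, take $f=0$ and $z_i=\sigma\delta^{-1/2}\beta\zeta_i$. Here $\beta$ is a single Bernoulli$(\delta)$ variable, independent of the i.i.d. standard normals $\zeta_i$. This noise is centered and uncorrelated, with variance $\sigma^2$. As $\delta\to0$, the contribution of level $j$ to the risk tends to $2^j\sigma^2/(2n)$. In both cases the worst risk is at least $cn^{-1/2}$. ∎
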